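\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Sub{\operatorname{SubOpt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Minimax Rates for Federated Offline Reinforcement Learning in Multi-site MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hospitals that cannot pool their records can still cooperate to learn treatment policies. In the multi-site Markov decision process of \citet{zhou}, the sites share $d_0$ reward coefficients, while the transitions and the other reward coefficients are site-specific and have dimension $d_1$. Existing guarantees charge the full dimension $d=d_0+d_1$ to the local sample size $n$, however large the total sample size $N$ is. We give an algorithm with one round of communication that separates the two dimensions. With no coverage assumption, it lowers the factor $dH$ in the main theorem of Zhou et al.\ to the optimal $\sqrt d+H\sqrt{d_1}$, up to logarithms, where $H$ is the horizon. It also requires coverage only of the mean feature of the optimal policy. A finer form of the bound and a matching lower bound give the minimax rate. The rate consists of a shared term, a local term free of $d_0$, and an interaction term of order $(nN)^{-1/2}$.
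\end{abstract}

\section{Introduction}

A hospital that learns a dynamic treatment regime from its own records is limited by its number of patients. Other hospitals hold more data, but they can release only summary statistics, and their patients may respond differently. A natural compromise is to model some effects as common to all sites and the rest as local. One would then hope that a site needs only enough patients to learn the local effects.

For regression this follows from partitioned least squares. For reinforcement learning (RL) it is less clear. The value function at the next step depends on the common effects, and it must be integrated against a transition kernel that only the local data reveal. The usual uniform convergence argument therefore makes the local sample pay for every parameter. This paper determines when that cost can be avoided.

\subsection{Overview of the Model and Algorithm}

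We study the multi-site Markov decision process (MDP) of \citet{zhou}. At site $j\in[K]$ and step $h\in[H]$,
\begin{align}
\P_h^j(\cdot\mid x,a)&=\ip{\phi_1(x,a)}{\mu_h^j(\cdot)},\label{eq:P}\\
\E[r_h^j\mid x,a]&=\ip{\phi_0(x,a)}{\theta_h^0}+\ip{\phi_1(x,a)}{\theta_h^j},\label{eq:r}
\end{align}
where $\phi=(\phi_0,\phi_1)\in\R^{d_0}\times\R^{d_1}$ is known and $d=d_0+d_1$. Their main result (Theorem~2) bounds the suboptimality of their algorithm, FDTR, at a target site $k$ by
\begin{equation}\label{eq:fdtr}
\widetilde O(dH)\sum_{h=1}^H\E_{\pi^*}\|\phi(x_h,a_h)\|_{\Sigma_h^{-1}}.
\end{equation}
Here $\pi^*$ is an optimal policy and $\Sigma_h$ is the federated Gram matrix defined in \eqref{eq:Sigma}.

Our algorithm, Federated Certified Policy Search (FCPS), has two stages. First the sites exchange reward statistics, from which site $k$ builds a confidence set for its reward. Site $k$ then guesses the mean of $\phi_1$ under a good policy at each step. For each guess, one pass of online learning over the local transitions produces a policy and a lower confidence bound on its value. An outer loop improves the guess. Inside a pass, each value function is chosen before the transition on which it is evaluated is read. Hence the union bound runs only over $d_1$-dimensional vectors, and never over the shared coefficients or a policy class.

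\subsection{Related Work}

FDTR builds on pessimistic value iteration \citep{jin}, which has since been improved for a single site. For finite action spaces, the actor--critic method of \citet{zanette} attains $\widetilde O(H\sqrt d)\sum_h\|\E_{\pi^*}\phi(x_h,a_h)\|_{\Sigma_h^{-1}}$ when values are scaled to $[0,H]$. This is the closest result to ours that needs no coverage assumption. The same mean-feature coverage is used by \citet{golowich} and by the primal--dual methods of \citet{gabbianelli}, \citet{hong} and \citet{neu}. Variance weighting \citep{yin,xiong} improves the horizon dependence on low-variance instances, provided that every feature direction is explored and the sample is large relative to $d$. \citet{hu} allow different sample sizes for rewards and transitions, with one feature map for both. In all these results the transition error carries the full dimension.

In federated offline RL, \citet{woo} obtain a linear speedup for agents in a common tabular MDP, and \citet{lan} study a common linear MDP under local privacy. Neither treats site-specific transitions.

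Several of our tools are borrowed. Projecting out the site-specific reward coefficients is part of FDTR. Our lower confidence bound is a form of the feature-occupancy Lagrangian of \citet{gabbianelli}, and the outer ascent follows \citet{neu}. Averaging best responses to an online reward player goes back to \citet{syed}. The single pass is an online-to-batch conversion \citep{cesa} in random order, in the spirit of \citet{agrawal}. The new step is to hold the feature occupancy fixed and learn the reward, the critic and the policy together in that pass.

\subsection{Our Contributions}

Our first contribution is a data-dependent bound (Theorem~\ref{thm:main}) for general state and action spaces. One consequence is that \eqref{eq:fdtr} improves to
\[
\widetilde O\big(\sqrt d+H\sqrt{d_1}\big)\sum_{h=1}^H\|\E_{\pi^*}\phi(x_h,a_h)\|_{\Sigma_h^{-1}}.
\]
Even if the bound of \citet{zanette} is granted with the federated matrix $\Sigma_h$, ours is smaller by a factor of order $\min\{H,\sqrt{d/d_1}\}$. A second consequence removes $d_0$ from the local term, up to logarithms. On well-explored data the rate becomes $Hd/\sqrt N+H^2d_1/\sqrt n$, where $n$ and $N$ are the local and total numbers of trajectories. Thus site $k$ can learn with $n\ll d$.

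Our second contribution is a matching lower bound (Theorem~\ref{thm:minimax}), valid even for learners that see all raw data. It exhibits an unavoidable interaction between reward error and transition error. In particular, if only the mean feature is covered, no amount of outside data removes $d_0$ from the local term.

Section~\ref{sec:model} states the assumptions, Section~\ref{sec:alg} the algorithm and Section~\ref{sec:theory} the results. Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material.

\section{Multi-site MDP Model}\label{sec:model}

We write $\|v\|$ for the Euclidean norm and $\|v\|_A^2=v^\top Av$. A vector $v\in\R^d$ has blocks $v_0\in\R^{d_0}$ and $v_1\in\R^{d_1}$, where $d_0,d_1\ge1$. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides logarithmic factors.

Site $j$ holds $n_j$ trajectories from \eqref{eq:P}--\eqref{eq:r}, collected under arbitrary behavior policies. As in \citet{zhou}, all trajectories are independent, rewards lie in $[0,1]$, and
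\[
\|\phi(x,a)\|\le1,\qquad \|\theta_h^0\|\le\sqrt{d_0},\qquad \|\theta_h^j\|\le\sqrt{d_1},\qquad \int\|\mu_h^j(x)\|\,dx\le\sqrt{d_1}.
\]
Maxima over actions are assumed to be attained measurably.

Fix the target site $k$, and put $n=n_k$, $N=\sum_jn_j$, $\mu_h=\mu_h^k$ and $\vartheta_h^*=(\theta_h^0,\theta_h^k)$. The trajectories of this site are $(x_h^\tau,a_h^\tau,r_h^\tau)_{h\in[H]}$, $\tau\in[n]$. The symbols $\E_\pi$ and $\P_\pi$ refer to a new episode at site $k$ that starts from $x$ and follows $\pi$. Let
\[
\bar\phi_h^\pi=\E_\pi\phi(x_h,a_h),\qquad \bar\phi_{1,h}^\pi=\E_\pi\phi_1(x_h,a_h),\qquad V^\pi(x)=\sum_{h=1}^H\ip{\bar\phi_h^\pi}{\vartheta_h^*},
\]
and $\Sub(\pi;x)=V^{\pi^*}(x)-V^\pi(x)$.

For $j\ne k$, let $\Phi_{0,h}^j$ and $\Phi_{1,h}^j$ have the step-$h$ features of site $j$ as rows, and let $\mathbf r_h^j$ be its vector of rewards. Let $X_h^j$ be the residual of $\Phi_{0,h}^j$ after orthogonal projection on the column space of $\Phi_{1,h}^j$. The federated Gram matrix of \citet{zhou} and its lower right block are
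\begin{equation}\label{eq:Sigma}
\begin{aligned}
\Sigma_h&=I_d+\sum_{\tau=1}^n(\phi\phi^\top)(x_h^\tau,a_h^\tau)+\operatorname{diag}\Big(\sum_{j\ne k}(X_h^j)^\top X_h^j,\ 0\Big),\\
\Lambda_h&=I_{d_1}+\sum_{\tau=1}^n(\phi_1\phi_1^\top)(x_h^\tau,a_h^\tau).
\end{aligned}
\end{equation}

\section{Federated Certified Policy Search Algorithm}\label{sec:alg}

Fix $\xi\in(0,1)$ and set $\zeta=\log(8dHn/\xi)$, $\rho=800\zeta$ and $T=\lfloor n/3\rfloor$. If $n<3$, return any policy. Otherwise site $k$ lists its trajectories in a uniformly random order $\tau_1,\dots,\tau_n$. The first $2T$ form the \emph{transition fold} and the others form the \emph{reward fold}.

\paragraph{Rewards.} Each site $j\ne k$ sends $(X_h^j)^\top X_h^j$ and $(X_h^j)^\top\mathbf r_h^j$ for all $h$. Site $k$ forms $\Phi_{0,h}^k$, $\Phi_{1,h}^k$ and $\mathbf r_h^k$ from its reward fold only, and computes
\begin{align*}
D_h&=I+(\Phi_{1,h}^k)^\top\Phi_{1,h}^k,& B_h&=(\Phi_{0,h}^k)^\top\Phi_{1,h}^kD_h^{-1},\\
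X_h^k&=\Phi_{0,h}^k-\Phi_{1,h}^kB_h^\top,& S_h&=I+B_hB_h^\top+\sum_{j=1}^K(X_h^j)^\top X_h^j.
\end{align*}

\begin{definition}[Shared uncertainty]
For $v\in\R^d$, let $|v|_h=\|v_0-B_hv_1\|_{S_h^{-1}}$.
\end{definition}

Let $\widetilde\Sigma_h$ be $\Sigma_h$ with the sum over $\tau$ restricted to the reward fold. Expanding $(X_h^k)^\top X_h^k$ shows that $S_h$ is the Schur complement of $D_h$ in $\widetilde\Sigma_h$. Hence
\begin{equation}\label{eq:split}
\|v\|_{\widetilde\Sigma_h^{-1}}^2=|v|_h^2+\|v_1\|_{D_h^{-1}}^2.
\end{equation}
So $|v|_h$ is the part of the uncertainty that the other sites can reduce, and $|\phi(x,a)|_h\le1$.

We weight the two parts by different dimensions. For $\vartheta=(\theta^0,\theta^1)$ we have $\ip v\vartheta=\ip{v_0-B_hv_1}{\theta^0}+\ip{v_1}{\theta^1+B_h^\top\theta^0}$, so the norms
\begin{equation}\label{eq:dual}
\|\vartheta\|_h^2=\frac{\|\theta^0\|_{S_h}^2}{d}+\frac{\|\theta^1+B_h^\top\theta^0\|_{D_h}^2}{d_1},\qquad
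\|v\|_{h,*}^2=d\,|v|_h^2+d_1\|v_1\|_{D_h^{-1}}^2
\end{equation}
are dual. Define $\widehat\vartheta_h=(\widehat\theta_h^0,\widehat\theta_h^1)$ by
\[
\widehat\theta_h^0=S_h^{-1}\sum_{j=1}^K(X_h^j)^\top\mathbf r_h^j,\qquad
\widehat\theta_h^1=D_h^{-1}(\Phi_{1,h}^k)^\top\mathbf r_h^k-B_h^\top\widehat\theta_h^0.
\]
The reward and continuation parameters range over the compact convex sets
\begin{align*}
\Theta_h&=\{\vartheta\in\R^d:\ \|\vartheta-\widehat\vartheta_h\|_h\le5\sqrt\zeta,\ \ 0\le\ip{\phi(x,a)}{\vartheta}\le1\text{ for all }x,a\},\\
W&=\{w\in\R^{d_1}:\ \|w\|\le H\sqrt{d_1},\ \ |\ip{\phi_1(x,a)}{w}|\le H\text{ for all }x,a\}.
\end{align*}
If $\Theta_h$ is empty, replace it by $\{0\}$. We equip $\Theta_h\times W$ with the Hilbert norm
\begin{equation}\label{eq:prod}
\Big(\frac{\|\vartheta\|_h^2}{25\zeta}+\frac{\|w\|^2}{H^2d_1}\Big)^{1/2}.
\end{equation}

\paragraph{Transitions.} Write $\varphi_{h,t}=\phi_1(x_h^{\tau_t},a_h^{\tau_t})$, and define
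\[
\Lambda_{h,t}=I+\sum_{i=t}^{2T}\varphi_{h,i}\varphi_{h,i}^\top,\qquad
g_{h,t}=\frac{2T-t+1}{T}\,\Lambda_{h,t}^{-1}\varphi_{h,t}.
\]
For $h<H$ and a sequence $f=(f_1,\dots,f_T)$ of functions of the state, we estimate
\[
\mu_h[f]=\frac1T\sum_{t=1}^T\int f_t\,d\mu_h\qquad\text{by}\qquad
\widehat\mu_h[f]=\sum_{t=1}^Tg_{h,t}\,f_t(x_{h+1}^{\tau_t}).
\]
This estimator remains accurate when $f_t$ is chosen after seeing the first $t-1$ transitions (Lemma~\ref{lem:online}).

\paragraph{Policies and certificates.} For a threshold $u\in[0,1]$, let $\phi_h^u=\phi\cdot\mathbf 1\{|\phi|_h\le u\}$. Using $\phi_h^u$ as the reward feature gives no reward to pairs whose shared uncertainty exceeds $u$. Set
\[
\Gamma_u=6\sqrt\zeta\,(\sqrt d\,u+H\sqrt{d_1}),\qquad \gamma_u=C_0\,\zeta\,(\sqrt d\,u+H\sqrt{d_1}),
\]
where $C_0$ is a sufficiently large absolute constant. Let $Z$ be the product of $H$ unit balls of $\R^{d_1}$. A point $z\in Z$ is a guess for $(\bar\phi_{1,h}^\pi)_{h\in[H]}$. Algorithm~\ref{alg:pass} turns a guess into a policy and a concave function $G$, which we call its certificate. Algorithm~\ref{alg:main} searches for a guess with a large certificate.

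\begin{algorithm}[ht]
\caption{One pass, with threshold $u$, guess $z$ and initial state $x$.}\label{alg:pass}
\begin{algorithmic}[1]
\For{$h=1,\dots,H$}
\State If $h=1$, set $\tilde x_t=x$, $\omega_t=1/T$ and $s_h^2=1/T$.
\State If $h>1$, set $\tilde x_t=x_h^{\tau_t}$, $\omega_t=\ip{z_{h-1}}{g_{h-1,t}}$ and $s_h^2=4\rho\|z_{h-1}\|_{\Lambda_{h-1}^{-1}}^2+1/T$.
\State Let $(\vartheta_{h,1},w_{h,1})$ be the point of $\Theta_h\times W$ of least norm \eqref{eq:prod}.
\For{$t=1,\dots,T$}
\State Let $V_{h,t}(\cdot)=\max_a\{\ip{\phi_h^u(\cdot,a)}{\vartheta_{h,t}}+\ip{\phi_1(\cdot,a)}{w_{h,t}}\}$, with maximizer $a_{h,t}(\cdot)$.
\State With the features evaluated at $(\tilde x_t,a_{h,t}(\tilde x_t))$, define the linear loss
\[\ell_{h,t}(\vartheta,w)=\omega_t\big(\ip{\phi_h^u}{\vartheta}+\ip{\phi_1}{w}\big)-\ip{z_h}{w}/T.\]
\State Obtain $(\vartheta_{h,t+1},w_{h,t+1})$ by a projected gradient step on $\ell_{h,t}$ over $\Theta_h\times W$, in the geometry \eqref{eq:prod}, with step size $3/(\Gamma_us_h)$.
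\EndFor
\EndFor
\State Let bars denote averages over $t\in[T]$. Set $b_h=\widehat\mu_h[(V_{h+1,t})_t]$ for $h<H$, and $b_H=0$.
\State Output the Markov policy that plays $a_{h,t}(x_h)$ at step $h$, with a fresh uniform $t\in[T]$, and the function
\[G(y)=\bar V_1(x)+\sum_{h=1}^H\ip{y_h}{b_h-\bar w_h}-\gamma_u\sum_{h=1}^H\big(\|y_h\|_{\Lambda_h^{-1}}+T^{-1/2}\big),\qquad y\in Z.\]
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{FCPS at site $k$, with initial state $x$.}\label{alg:main}
\begin{algorithmic}[1]
\State Receive the summary statistics, draw the random order once, and form $\Theta_h$ and $g_{h,t}$.
\For{$u\in\mathcal U=\{2^{-l}:\ l=0,\dots,\lceil\log_2d\rceil\}$}
\State Set $y^1=0$.
\For{$i=1,\dots,4n^3$}
\State Round each coordinate of $y^i$ toward zero to a multiple of $(4n^3d_1)^{-1/2}$. Call the result $z^i$.
\State Run Algorithm~\ref{alg:pass} on $(u,z^i,x)$. Record its policy with the score $G^i(z^i)$, where $G^i$ is its certificate.
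\State Let $y^{i+1}$ be the Euclidean projection on $Z$ of $y^i+\nabla G^i(y^i)/(4\gamma_un^{5/2})$, where $\nabla G^i$ is a supergradient.
\EndFor
\EndFor
\State Output the recorded policy $\widehat\pi$ with the highest score.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Each site sends $H(d_0^2+d_0)$ numbers, once. Site $k$ performs $O(Hn^4\log d)$ maximizations over actions and projections on convex sets. Like the method of \citet{zanette}, FCPS takes the initial state as an input. Since that state is observed before the first action, the outputs for different $x$ together form one treatment regime.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

We begin with the data-dependent bound and then derive explicit rates.

\begin{theorem}[Suboptimality of FCPS]\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, with probability at least $1-\xi$, the following holds simultaneously for all initial states $x$, all policies $\pi$ and all $u\in[0,1]$:
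\begin{equation}\label{eq:main}
\begin{aligned}
V^\pi(x)-V^{\widehat\pi}(x)\le{}&C\sqrt{d\zeta}\sum_{h=1}^H|\bar\phi_h^\pi|_h+C\zeta H\sqrt{d_1}\sum_{h=1}^H\|\bar\phi_{1,h}^\pi\|_{\Lambda_h^{-1}}\\
&+\sum_{h=1}^H\Big\{C\zeta\sqrt d\,u\,\|\bar\phi_{1,h}^\pi\|_{\Lambda_h^{-1}}+\P_\pi\big(|\phi(x_h,a_h)|_h>u\big)\Big\}.
\end{aligned}
\end{equation}
\end{theorem}

We call the three sums the shared, local and interaction terms. Replacing $\xi$ by $\xi/K$ gives the bound at all sites at once. Two choices of $u$ allow a direct comparison with \eqref{eq:fdtr}.

\begin{corollary}\label{cor:compare}
With probability at least $1-\xi$, for all $x$,
\begin{align}
\Sub(\widehat\pi;x)&\le C\zeta\,(\sqrt d+H\sqrt{d_1})\sum_{h=1}^H\|\bar\phi_h^{\pi^*}\|_{\Sigma_h^{-1}},\label{eq:c1}\\
\Sub(\widehat\pi;x)&\le C\zeta\sum_{h=1}^H\Big\{\sqrt d\;\E_{\pi^*}|\phi(x_h,a_h)|_h+H\sqrt{d_1}\,\|\bar\phi_{1,h}^{\pi^*}\|_{\Lambda_h^{-1}}\Big\}.\label{eq:c2}
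\end{align}
\end{corollary}

By Jensen's inequality, the sum in \eqref{eq:c1} is at most the sum in \eqref{eq:fdtr}. In \eqref{eq:c2}, the factor $\sqrt d$ multiplies only the uncertainty that the other sites can reduce.

\begin{remark}
FDTR transmits statistics of value functions fitted at the other sites. The proof of \eqref{eq:fdtr} takes a supremum over $K$ value functions, but its union bound counts a single cover. This difficulty does not arise here, because our messages involve no value function.
\end{remark}

\begin{corollary}[Well-explored data]\label{cor:explored}
Suppose that $\|\phi_1(x,a)\|^2\le d_1/d$ for all $x,a$. With probability at least $1-\xi$, if for all $h$
\[
\Lambda_h\succeq\frac{cn}{d}I,\qquad \sum_{j\ne k}(X_h^j)^\top X_h^j\succeq\frac{cN}{d}I,\qquad \sum_{\tau=1}^n(\phi_0\phi_0^\top)(x_h^\tau,a_h^\tau)\preceq C\Big(1+\frac nd\Big)I,
\]
then $\Sub(\widehat\pi;x)=\widetilde O\big(Hd/\sqrt N+H^2d_1/\sqrt n\big)$ for all $x$.
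\end{corollary}

These conditions describe feature covariances with eigenvalues of order $1/d$, the largest common order allowed by $\|\phi\|\le1$. Site $k$ need not explore $\phi_0$ at all. For such data with $d_0\ge d_1$, the guarantees compare as follows, up to logarithms. The middle row grants the single-site bound with the federated matrix $\Sigma_h$.
\begin{center}
\begin{tabular}{lccc}
\hline
&Coefficient&Shared rate&Local rate\\\hline
\citet{zhou}&$dH$&$H^2d^{3/2}/\sqrt N$&$H^2d\sqrt{d_1/n}$\\
\citet{zanette}&$H\sqrt d$&$H^2d/\sqrt N$&$H^2\sqrt{dd_1/n}$\\
FCPS&$\sqrt d+H\sqrt{d_1}$&$Hd/\sqrt N$&$H^2d_1/\sqrt n$\\\hline
\end{tabular}
\end{center}

\subsection{The Minimax Rate}

Fix $d_0,d_1,H$ and $n_1,\dots,n_K$. A \emph{problem} consists of a model and a data distribution as in Section~\ref{sec:model}, together with an initial state $x$. Let $\mathcal M(\kappa_0,\kappa_1,\kappa_2)$ be the class of problems having an optimal policy $\pi^*$ such that, with probability at least $1-1/n$ over the data and the random order, for all $h$,
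\begin{equation}\label{eq:class}
|\bar\phi_h^{\pi^*}|_h^2\le\frac{\kappa_0}N,\qquad
\|\bar\phi_{1,h}^{\pi^*}\|_{\Lambda_h^{-1}}^2\le\frac{\kappa_1}n,\qquad
|\phi(x_h,a_h)|_h^2\le\frac{\kappa_2}N\quad\P_{\pi^*}\text{-a.s.}
\end{equation}
The last condition is vacuous when $\kappa_2=N$. The minimax risk is $\mathcal R=\inf_{\widehat\pi}\sup_{\mathcal M}\E\,\Sub(\widehat\pi;x)$. The infimum is over all learners that know the features and $x$, see the raw data of all sites, and output a possibly randomized Markov policy.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $d_0\ge d_1\ge100$, $H\ge4$, $n\ge3$ and $N-n\ge4d_0$. Let $0<\kappa_0\le\kappa_2\le N$ and $100\le\kappa_1\le n/(H^2d_1\log n)$. Define
\[
R=\min\Big\{H,\ \ H\sqrt{\frac{d_0\kappa_0}{N}}+H^2\sqrt{\frac{d_1\kappa_1}{n}}+H\sqrt{\frac{d_0\kappa_1\kappa_2}{nN}}\Big\}.
\]
Then $cR\le\mathcal R\le C\log(dHn)\,R$. FCPS with $\xi=1/n$ attains the upper bound without knowing $\kappa_0,\kappa_1,\kappa_2$.
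\end{theorem}

The interaction term is dominated by the local term exactly when $N\ge d_0\kappa_2/(H^2d_1)$. Beyond this point, the number of local trajectories required depends on $d_0$ only through logarithms. If only the mean feature is covered, so that $\kappa_2=N$, the interaction term is $H\sqrt{d_0\kappa_1/n}$ for every $N$. Therefore no algorithm can satisfy \eqref{eq:c2} with the expectation moved inside $|\cdot|_h$.

\begin{remark}\label{rem:opt}
The proof gives two further facts. For $d_0\ge d_1$, the coefficient $\sqrt d+H\sqrt{d_1}$ in \eqref{eq:c1} is optimal up to logarithms, even with the expectation outside the norm as in \eqref{eq:fdtr}. Also, the lower bound is not an effect of regularization. The hard problems still satisfy \eqref{eq:class}, up to constants, when each Gram matrix is replaced by its expectation and the ridge is dropped.
\end{remark}

\section{Discussion}\label{sec:disc}

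In the range of Theorem~\ref{thm:minimax}, one exchange of reward statistics is as good as pooling all records, up to a logarithmic factor. The gain over FDTR has costs. The policy is randomized and depends on the initial state. The computation is heavier, and the projections on $\Theta_h$ and $W$ use the range of the feature map. We have not evaluated the method numerically.

Two questions remain open. Our bound does not adapt to small conditional variances, so the methods of \citet{yin} and \citet{xiong} can have a better horizon factor on particular well-explored instances. Also, Theorem~\ref{thm:main} gives rates when only a moment of $|\phi(x_h,a_h)|_h$ is bounded, and we have not proved these optimal.

\clearpage
\begin{center}{\Large Supplementary Material}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

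\section{Proof of Theorem \ref{thm:main}}

We use the regret bound of \citet{zinkevich}. Run projected online gradient descent with step size $\eta$ on any sequence of convex losses over a closed convex set in a Hilbert space. Its regret against a point at distance at most $r$ from the first iterate is at most $r^2/(2\eta)+(\eta/2)\sum_t\|\nabla_t\|_*^2$, where the $\nabla_t$ are the subgradients used.

Fix $x$ and $\pi$. Write $z_h^\pi=\bar\phi_{1,h}^\pi$ and $L_h=\|z_h^\pi\|_{\Lambda_h^{-1}}$. The vector $e=\int d\mu_h$ satisfies $\ip{\phi_1}{e}\equiv1$, so $\|e\|_{\Lambda_h}^2\le d_1+n$. Since $\ip{z_h^\pi}{e}=1$, Cauchy--Schwarz gives $L_h\ge(n+d_1)^{-1/2}$. If $n<\max\{3,d_1\}$, then $H\sqrt{d_1}L_1\ge H/\sqrt3$ and \eqref{eq:main} is trivial. Otherwise $T\ge n/5$ and
\begin{equation}\label{eq:floor}
n^{-1/2}\le T^{-1/2}\le\sqrt{10}\,L_h.
\end{equation}

We work on the event $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ of Lemmas~\ref{lem:sub}, \ref{lem:reward} and \ref{lem:unif}, which has probability at least $1-\xi$. It does not depend on $x$ or $\pi$. With $\alpha$ as in Lemma~\ref{lem:unif}, choose $C_0\ge1$ so that $\gamma_u\ge\alpha+6\sqrt\rho\,\Gamma_u$. Steps 1--3 concern one run of Algorithm~\ref{alg:pass}, with $u\in\mathcal U$ and with $z\in Z$ on the rounding grid.

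\paragraph{Step 1: regret within a pass.} The set $\Theta_h\times W$ has diameter at most $2\sqrt2<3$ in the norm \eqref{eq:prod}. By \eqref{eq:dual} and $D_h\succeq I$, we have $\|\phi_h^u\|_{h,*}^2\le du^2+d_1$. So the squared dual norm of the gradient of $\ell_{h,t}$ is at most
\[
25\zeta(du^2+d_1)\,\omega_t^2+2H^2d_1(\omega_t^2+T^{-2}).
\]
We have $1/T\le s_h^2$, and $\sum_t\omega_t^2\le s_h^2$ by \eqref{eq:weights}. Hence these squared norms sum to at most $\Gamma_u^2s_h^2$. For all $(\vartheta,w)\in\Theta_h\times W$ it follows that
\begin{equation}\label{eq:regret}
\sum_t\omega_tV_{h,t}(\tilde x_t)-\ip{z_h}{\bar w_h}=\sum_t\ell_{h,t}(\vartheta_{h,t},w_{h,t})\le\sum_t\ell_{h,t}(\vartheta,w)+3\Gamma_us_h.
\end{equation}

\paragraph{Step 2: the score is a lower bound on the value.} Let $\pi_z$ be the output policy. Let $U_h$ be its value function for the truncated rewards $\ip{\phi_h^u}{\vartheta_h^*}$, with $U_{H+1}=0$. The true rewards are nonnegative, so $0\le U_h\le H$ and $U_1(x)\le V^{\pi_z}(x)$. Thus $w_h^*=\int U_{h+1}\,d\mu_h$ belongs to $W$, and $w_H^*=0$. Define
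\[
f_{h,t}(\cdot)=\ip{\phi_h^u(\cdot,a_{h,t}(\cdot))}{\vartheta_h^*}+\ip{\phi_1(\cdot,a_{h,t}(\cdot))}{w_h^*}.
\]
The Bellman equation for $\pi_z$ reads $U_h=T^{-1}\sum_tf_{h,t}$. Apply \eqref{eq:regret} at $(\vartheta_h^*,w_h^*)$, which lies in $\Theta_h\times W$ on $\mathcal E_2$. The loss of this point is
\[
\sum_t\ell_{h,t}(\vartheta_h^*,w_h^*)=\sum_t\omega_tf_{h,t}(\tilde x_t)-\ip{z_h}{w_h^*}.
\]
For $h=1$ the sum on the right equals $U_1(x)$. For $h>1$ it equals $\ip{z_{h-1}}{\widehat\mu_{h-1}[(f_{h,t})_t]}$. Since $\mu_{h-1}[(f_{h,t})_t]=w_{h-1}^*$, on $\mathcal E_3$ this is at most $\ip{z_{h-1}}{w_{h-1}^*}+\alpha\|z_{h-1}\|_{\Lambda_{h-1}^{-1}}$. Now sum \eqref{eq:regret} over $h$. The terms $\ip{z_h}{w_h^*}$ telescope, leaving
\[
\bar V_1(x)+\sum_h\ip{z_h}{b_h-\bar w_h}\le U_1(x)+\sum_h\Big\{(\alpha+6\sqrt\rho\,\Gamma_u)\|z_h\|_{\Lambda_h^{-1}}+3\Gamma_uT^{-1/2}\Big\}.
\]
By the choice of $\gamma_u$,
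\begin{equation}\label{eq:sound}
G(z)\le V^{\pi_z}(x).
\end{equation}

\paragraph{Step 3: every certificate is large at $z^\pi$.} By \eqref{eq:P}, for $h<H$ we have $\ip{z_h^\pi}{\mu_h[(V_{h+1,t})_t]}=\E_\pi\bar V_{h+1}(x_{h+1})$. So on $\mathcal E_3$,
\[
\ip{z_h^\pi}{b_h}\ge\E_\pi\bar V_{h+1}(x_{h+1})-\alpha L_h.
\]
Let $p_h=\P_\pi(|\phi(x_h,a_h)|_h>u)$. Each $V_{h,t}$ is a maximum over actions, and $\ip{\phi}{\bar\vartheta_h}\le1$ everywhere. Therefore
\[
\E_\pi\bar V_h(x_h)-\ip{z_h^\pi}{\bar w_h}\ge\E_\pi\ip{\phi_h^u(x_h,a_h)}{\bar\vartheta_h}\ge\ip{\bar\phi_h^\pi}{\bar\vartheta_h}-p_h.
\]
Both $\bar\vartheta_h$ and $\vartheta_h^*$ lie in $\Theta_h$. By \eqref{eq:dual} and $D_h\succeq\Lambda_h/\rho$,
\[
\ip{\bar\phi_h^\pi}{\vartheta_h^*-\bar\vartheta_h}\le10\sqrt\zeta\,\big(\sqrt d\,|\bar\phi_h^\pi|_h+\sqrt{\rho d_1}\,L_h\big).
\]
Insert these three inequalities into the definition of $G$ and use \eqref{eq:floor}. This gives
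\begin{equation}\label{eq:complete}
G(z^\pi)\ge V^\pi(x)-\sum_h\big\{10\sqrt{d\zeta}\,|\bar\phi_h^\pi|_h+C\gamma_uL_h+p_h\big\},
\end{equation}
whichever guess $z$ produced $G$.

\paragraph{Step 4: the outer loop.} Fix $u\in\mathcal U$. We have $\|g_{h,t}\|\le2$ and $|V_{h,t}|\le2H$, so $\|b_h\|\le4HT$. Also $\|\bar w_h\|\le H\sqrt{d_1}\le\gamma_u$ and $\Lambda_h\succeq I$. Hence each $G^i$ is concave, and is Lipschitz in each block $y_h$ with constant $(4T+2)\gamma_u\le2n\gamma_u$. Its supergradients have squared norm at most $4n^2\gamma_u^2H$, and $\|z^\pi\|^2\le H$. The regret bound gives
\[
\frac1{4n^3}\sum_i\big\{G^i(z^\pi)-G^i(y^i)\big\}\le\frac{\gamma_uH}{\sqrt n}.
\]
Rounding moves each block by at most $1/(2n^{3/2})$, so $G^i(y^i)-G^i(z^i)\le\gamma_uH/\sqrt n$. By \eqref{eq:sound}, the value of $\widehat\pi$ is at least every recorded score. Thus
\[
V^{\widehat\pi}(x)\ge\frac1{4n^3}\sum_iG^i(z^\pi)-\frac{2\gamma_uH}{\sqrt n}.
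\]
With \eqref{eq:complete} and \eqref{eq:floor}, this proves \eqref{eq:main} for $u\in\mathcal U$.

For general $u\in[0,1]$, take the smallest $u'\in\mathcal U$ with $u'\ge u$. Then $u'\le\max\{2u,1/d\}$, so $\gamma_{u'}\le2\gamma_u$, and the tail probabilities do not increase. \qed

\section{Proofs of Corollaries \ref{cor:compare} and \ref{cor:explored}}

We work on the same event. By \eqref{eq:split} and Lemma~\ref{lem:sub}, $|v|_h\le\sqrt\rho\,\|v\|_{\Sigma_h^{-1}}$. Since $\Lambda_h$ is a diagonal block of $\Sigma_h$, we also have $\|v_1\|_{\Lambda_h^{-1}}\le\|v\|_{\Sigma_h^{-1}}$. Take $u=1$ in \eqref{eq:main}. The tail probabilities vanish, and \eqref{eq:c1} follows. For \eqref{eq:c2}, take $u=d^{-1/2}$ and apply Markov's inequality to the tail probabilities.

Under the conditions of Corollary~\ref{cor:explored}, $\|\phi_1\|_{\Lambda_h^{-1}}^2\le d_1/(cn)$ at every state--action pair. Since $\|\Phi_{1,h}^kD_h^{-1/2}\|_{\rm op}\le1$,
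\[
\|B_h\phi_1\|^2\le\|\Phi_{0,h}^k\|_{\rm op}^2\|\phi_1\|_{D_h^{-1}}^2\le C\Big(1+\frac nd\Big)\min\Big\{1,\frac{\rho d_1}{cn}\Big\}=O(\rho).
\]
As $S_h\succeq(cN/d)I$, we get $|\phi|_h^2=O(\rho d/N)$. Substituting both bounds into \eqref{eq:c2} completes the proof. \qed

\section{Proof of Theorem \ref{thm:minimax}}

For the upper bound, apply Theorem~\ref{thm:main} with $\xi=1/n$ and $u=\sqrt{\kappa_2/N}$, and use $d\le2d_0$. The failure events contribute at most $2H/n\le CR$.

For the lower bound, it suffices to obtain each of the three terms, truncated at $H$, from a separate family of problems. Each family is indexed by sign vectors $\sigma=(\sigma_h)_h$, and we use Assouad's method. Suppose that flipping one sign changes the law of the data by at most $1/2$ in Kullback--Leibler (KL) divergence. By Pinsker's inequality, when $\sigma$ is uniform, any estimator then gets each sign wrong with probability at least $1/4$. We bound divergences by the chain rule and
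\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q)\big)\le\frac{(p-q)^2}{q(1-q)}\le6(p-q)^2\qquad\text{for }q\in[1/4,3/4].
\end{equation}

Each family has a state $\star$ at which some actions are sign vectors. A Markov policy yields an estimate of $\sigma_h$: draw its step-$h$ action at $\star$, and read any action that is not a sign vector as the all-ones vector. Let $F_h$ be the expected fraction of wrong signs given the policy. Under the KL condition, $\E F_h\ge1/4$. Action lists can be made the same at all states by repeating actions. We write $e_i$ for coordinate vectors.

\subsection{The local term}

We use a survival chain, as in \citet{zgs}. Let $m=d_1-3$, $\epsilon=\sqrt{\kappa_1/n}$, $\beta=\sqrt{Hm/n}$ and $\sigma_h\in\{\pm1\}^m$. The assumptions give $\beta\le1$ and $\epsilon\sqrt m\le1/H$. There are two states, $\star$ and an absorbing state $\dagger$. We take $\phi_0\equiv0$ and
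\[
\phi_1=\begin{cases}
\frac12(1,0,0,\ \epsilon a/\sqrt m)&\text{at $\star$, for an action }a\in\{\pm1\}^m\cup\{0\},\\
\frac12(0,1,0,\ \pm\beta e_i)&\text{at $\star$, for a probing action }(i,\pm),\ i\in[m],\\
\frac12(0,0,1,\ 0)&\text{at }\dagger.
\end{cases}
\]
At every site let $\theta_h^j=(2,2,0,0)$, so that the reward is $1$ at $\star$ and $0$ at $\dagger$, and let
\[
\mu_h^j(\dagger)=2\big(1/H,\ 1/2,\ 1,\ -\sigma_h/16\big),\qquad \mu_h^j(\star)=2\big(1-1/H,\ 1/2,\ 0,\ \sigma_h/16\big).
\]
These define valid transition probabilities, and $\|\mu_h^j(\dagger)\|+\|\mu_h^j(\star)\|\le5+\sqrt m/4\le\sqrt{d_1}$.

Trajectories at the other sites start at $\dagger$. Those at site $k$ start at each state with probability $1/2$. At $\star$ they take a uniform probing action with probability $1/H$, and $a=0$ otherwise. The absorption probability per step is at most $3/(2H)$. So at each step the pair $(\star,0)$ has probability at least $\frac12\cdot\frac18\cdot\frac34=\frac3{64}$, and $\dagger$ has probability at least $1/2$. By the Chernoff bound, both occur at least $n/50$ times at every step, except with probability $2He^{-3n/512}\le1/n$. Coordinates $1$ and $3$ each form a diagonal block of $\Lambda_h$, and $\Lambda_h\succeq I$. Therefore every pair other than a probe has $\|\phi_1\|_{\Lambda_h^{-1}}^2\le50/n+\epsilon^2/4\le\kappa_1/n$. An optimal policy plays $a=\sigma_h$ at $\star$, so \eqref{eq:class} holds.

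The sign $\sigma_{h,i}$ affects only the probes of coordinate $i$ at step $h$, whose expected number is at most $n/(Hm)$. By \eqref{eq:kl}, flipping it costs at most $6(\beta/8)^2n/(Hm)=6/64$ in divergence.

The optimal absorption probability is $p^*=1/H-\epsilon\sqrt m/16$. That of any Markov policy at step $h$ is at least $p^*+\epsilon\sqrt m\,F_h/16$. Put $\Delta=(\epsilon\sqrt m/16)\sum_{h\le H/2}F_h$, so that $\Delta\le1$. At each step $t>H/2$, the policy is at $\star$ with probability at most $(1-p^*)^{t-1}e^{-\Delta}$. The optimal policy is there with probability $(1-p^*)^{t-1}\ge1/4$, and it does no worse at the earlier steps. Hence $\Sub\ge(H/8)(1-e^{-\Delta})\ge H\Delta/16$. Taking expectations gives $\mathcal R\ge cH^2\sqrt{d_1\kappa_1/n}$.

\subsection{A common construction for the other two terms}

Let $\sigma_h\in\{\pm1\}^{d_0}$, $\theta_h^0=\sigma_h/16$ and $\theta_h^j=e_1$, and let the rewards be Bernoulli. Every state has two kinds of actions.
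\begin{itemize}
\item Three \emph{logging actions} $i=1,2,3$ have $\phi_0=0$ and $\phi_1=e_i/4$.
\item One or more \emph{treatments} have $\phi_1=(2e_1-e_2)/4$ and $\|\phi_0\|_1\le1/2$.
\end{itemize}
The initial state $x$ has a single treatment, with $\phi_0=0$. At site $k$ let $\mu_h=4(\nu_{h+1},\nu_{h+1},\delta_\star,0,\dots,0)$, where $\delta_\star$ is the point mass at $\star$, the laws $\nu_2,\dots,\nu_H$ are chosen below, and $\nu_{H+1}=\delta_\star$. Then $\int\|\mu_h\|\le4\sqrt2+4\le\sqrt{d_1}$. Logging action $3$ leads to $\star$, and every other action leads to $\nu_{h+1}$.

Treatments have mean reward within $1/32$ of $1/2$, and logging actions have mean reward at most $1/4$. By backward induction, each optimal value function varies by at most $1/16$ across states, and each logging action is suboptimal by at least $7/32-1/16>1/8$. Thus $\pi^*$ picks a treatment maximizing $\ip{\phi_0}{\sigma_h}$.

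The behavior policy at site $k$ takes logging actions $1$ and $2$ with probability $10/\kappa_1$ each, and action $3$ otherwise. The first two each occur at least $5n/\kappa_1$ times at every step, except with probability $2He^{-10n/(8\kappa_1)}\le1/n$. As $\Lambda_h$ is diagonal, every treatment then has $\|\phi_1\|_{\Lambda_h^{-1}}^2\le(4+1)\kappa_1/(5n)=\kappa_1/n$. Moreover $B_h=0$, so $|v|_h\le\|v_0\|$.

The other sites start and stay at a separate state $o$; that is, $\mu_h^j=4(1,1,1,0,\dots,0)\,\delta_o$. There they choose uniformly among treatments with $\phi_0=\pm\beta e_i$, $i\in[d_0]$, where now $\beta=\sqrt{d_0/(N-n)}\le1/2$. By \eqref{eq:kl}, their data contribute at most $6(\beta/8)^2(N-n)/d_0=6/64$ to the divergence caused by flipping one sign.

In both families below we use the identity $\Sub(\pi;x)=\sum_h\E_\pi[V_h^*(x_h)-Q_h^*(x_h,a_h)]$, where $V_h^*$ and $Q_h^*$ are the optimal value and action-value functions.

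\subsection{The shared term}

Let $\nu_h=\delta_\star$ and $\epsilon=\min\{1,\sqrt{d_0\kappa_0/N}\}$. The treatments at $\star$ are $a\in\{\pm1\}^{d_0}$, with $\phi_0=\epsilon a/(2d_0)$. Then $\|\phi_0\|^2\le\kappa_0/N\le\kappa_2/N$, so \eqref{eq:class} holds. The data of site $k$ do not depend on $\sigma$, so the KL condition holds. Each step $h\ge2$ costs at least $\epsilon F_h/16$. Hence $\mathcal R\ge(H-1)\epsilon/64$.

\subsection{The interaction term}

In this family the shared features of the optimal policy cancel on average, through an imbalance in the state distribution that is too small to estimate locally.

Let $s=\lceil N/\kappa_2\rceil$ and $M=\lfloor d_0/s\rfloor$. If $M=0$, then $d_0\kappa_2<N$ and the interaction term is smaller than the local term. So assume $M\ge1$, in which case $M\ge d_0\kappa_2/(4N)$. Split the first $Ms$ shared coordinates into $M$ blocks of size $s$, and compute $F_h$ on these coordinates.

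The treatments at $\star$ are $a\in\{\pm1\}^{Ms}$, with $\phi_0=a/(2Ms)$. Add states $(i,v)\in[M]\times\{\pm1\}^s$. Each has a single treatment, whose feature $\phi_0$ equals $v/(2s)$ on block $i$ and zero elsewhere. All these treatments have $\|\phi_0\|^2\le1/(4s)\le\kappa_2/N$. Put
\[
\epsilon=\tfrac1{22}\min\{1,\sqrt{\kappa_1M/n}\},\qquad p=\frac{\epsilon}{1+\epsilon}.
\]
The law $\nu_h$ gives mass $p$ to $\star$. With the remaining probability it draws $i$ uniformly, and then draws the coordinates of $v$ independently, with mean vector $-\epsilon$ times block $i$ of $\sigma_h$.

For $h\ge2$ the optimal policy has $x_h\sim\nu_h$ and plays $a=\sigma_h$ at $\star$. On the first $Ms$ coordinates,
\[
\E_{\pi^*}\phi_0(x_h,a_h)=\frac{p-(1-p)\epsilon}{2Ms}\,\sigma_h=0,
\]
and the other coordinates vanish. Thus $|\bar\phi_h^{\pi^*}|_h=0$ for all $h$, and \eqref{eq:class} holds.

A trajectory at site $k$ is informative about a given sign of $\sigma_h$ only if it takes logging action $1$ or $2$ at step $h-1$ and lands in the block of that sign. This has probability at most $20/(\kappa_1M)$. The corresponding coordinate of $v$ then contributes divergence at most $6\epsilon^2$. The total divergence is at most $120n\epsilon^2/(\kappa_1M)+6/64<1/2$.

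Every policy is at $\star$ with probability at least $p$ at each step $h\ge2$, and there it loses at least $F_h/16$. Therefore
\[
\mathcal R\ge\frac{(H-1)p}{64}\ge cH\min\Big\{1,\sqrt{\frac{d_0\kappa_1\kappa_2}{nN}}\Big\}.
\]
This completes the proof of Theorem~\ref{thm:minimax}. \qed

\paragraph{Justification of Remark~\ref{rem:opt}.} Take $\kappa_0=\kappa_2=N\kappa_1/n$ and $n\ge d_0\kappa_1$. In the local and shared families, $\Sigma_h$ is block diagonal, and with probability at least $1-1/n$ we have $\|\phi\|_{\Sigma_h^{-1}}^2\le2\kappa_1/n$ at every pair visited by $\pi^*$. The risks in these families are at least $cH\sqrt{d_1}$ and $c\sqrt{d_0}$ times $H\sqrt{\kappa_1/n}$, respectively. This proves the first claim.

The ridge was used in only two places. In the local family it bounded the last $m$ coordinates, where the expected Gram matrix of the probes is diagonal and at least $I/64$. In the other two families it bounded the shared coordinates. There the expected Gram matrices of $\phi_0$ at the other sites sum to $I$, and the cross moments of $\phi_0$ and $\phi_1$ vanish. This proves the second claim.

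\section{Technical Lemmas}

We use the following standard fact. The unit ball of any norm on $\R^p$ has a $1/2$-net with at most $5^p$ points. The supremum over the ball of a linear functional, or of a seminorm, is at most twice its maximum over the net.

\begin{lemma}[Subsampling]\label{lem:sub}
There is an event $\mathcal E_1$ of probability at least $1-\xi/4$ on which, for all $h$, we have $D_h\succeq\Lambda_h/\rho$, $\Lambda_{h,T+1}\succeq\Lambda_h/\rho$, $\widetilde\Sigma_h\succeq\Sigma_h/\rho$, and
\begin{equation}\label{eq:weights}
\sum_{t=1}^Tg_{h,t}g_{h,t}^\top\preceq4\rho\,\Lambda_h^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
We use a special case of \citet[Theorem~2.2]{tropp}. Let $A_1,\dots,A_n$ be positive semidefinite $p\times p$ matrices with sum $I$ and norms at most $b$. If $J$ is a uniform subset of $[n]$ of size $m$, then $\sum_{\tau\in J}A_\tau\succeq\frac m{2n}I$ except with probability $p\exp\{-m/(8nb)\}$.

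Condition on the data. Each of the first three claims compares a matrix $A=A_0+\sum_{\tau\le n}v_\tau v_\tau^\top$ with $A_J=A_0+\sum_{\tau\in J}v_\tau v_\tau^\top$. Here $A_0\succeq I$, $\|v_\tau\|\le1$, and $J$ is uniform of a fixed size at least $n/5$. Let $\lambda=80\zeta$. If $n\le\lambda$, then $A\preceq(1+n)A_0\preceq\rho A_J$. Otherwise put
\[
A'=\lambda A_0+\sum_{\tau\le n}v_\tau v_\tau^\top,\qquad A_\tau=A'^{-1/2}\big(v_\tau v_\tau^\top+\lambda A_0/n\big)A'^{-1/2}.
\]
These matrices sum to $I$ and have norms at most $1/\lambda+1/n\le2/\lambda$. So $\lambda A_J\succeq A'/10\succeq A/10$ except with probability $de^{-\zeta}$. A union bound over the $3H$ claims gives the stated probability.

By the Sherman--Morrison formula, $\Lambda_{h,t}^{-1}\varphi_{h,t}\varphi_{h,t}^\top\Lambda_{h,t}^{-1}\preceq\Lambda_{h,t+1}^{-1}-\Lambda_{h,t}^{-1}$. Summing over $t$ gives $\sum_tg_{h,t}g_{h,t}^\top\preceq4\Lambda_{h,T+1}^{-1}$, which implies \eqref{eq:weights}.
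\end{proof}

\begin{lemma}[Reward confidence sets]\label{lem:reward}
The event $\mathcal E_2=\{\vartheta_h^*\in\Theta_h\text{ for all }h\}$ has probability at least $1-\xi/4$.
\end{lemma}

\begin{proof}
Fix $h$ and drop it from the notation. Condition on the random order and on the step-$h$ state--action pairs of all sites. The reward noise $\varepsilon=(\varepsilon^j)_j$ has independent centered coordinates, each in an interval of length one. Let $A$ have $p$ rows and satisfy $AA^\top\preceq I$. Hoeffding's inequality and a net give $\P(\|A\varepsilon\|>2\sqrt{p\zeta})\le5^pe^{-2p\zeta}\le e^{-\zeta}$.

For $j\ne k$ we have $(X^j)^\top\Phi_1^j=0$ and $(X^j)^\top\Phi_0^j=(X^j)^\top X^j$. At the target, $(X^k)^\top\Phi_1^k=B$ and $(X^k)^\top\Phi_0^k=(X^k)^\top X^k+BB^\top$. Substituting \eqref{eq:r} gives
\begin{align*}
S(\widehat\theta^0-\theta^0)&=\sum_j(X^j)^\top\varepsilon^j-\theta^0+B\theta^k,\\
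D\big\{\widehat\theta^1-\theta^k+B^\top(\widehat\theta^0-\theta^0)\big\}&=(\Phi_1^k)^\top\varepsilon^k-\theta^k.
\end{align*}
Since $I+BB^\top\preceq S$, we have $\|-\theta^0+B\theta^k\|_{S^{-1}}\le\|\vartheta^*\|\le\sqrt d$. Also $\|\theta^k\|_{D^{-1}}\le\sqrt{d_1}$. The noise bound applies to both noise terms, because $\sum_j(X^j)^\top X^j\preceq S$ and $(\Phi_1^k)^\top\Phi_1^k\preceq D$. So each of the two summands of $\|\widehat\vartheta-\vartheta^*\|_h^2$ is at most $9\zeta$, except with total probability $2e^{-\zeta}$. A union bound over $h$ finishes the proof.
\end{proof}

For the next two lemmas, fix $h<H$. Let $\mathcal F_0$ be generated by the data of the other sites, the labels and trajectories of the reward fold, and the pairs $(x_h^\tau,a_h^\tau)_{\tau\in[n]}$. Let $\mathcal F_t$ be generated by $\mathcal F_0$ and $(\tau_i,x_{h+1}^{\tau_i})_{i\le t}$. The trajectories are independent of each other and of the order. Hence, given $\mathcal F_{t-1}$, the label $\tau_t$ is uniform on the $2T-t+1$ unused labels of the transition fold. Given also $\tau_t$, the state $x_{h+1}^{\tau_t}$ has law $\ip{\varphi_{h,t}}{\mu_h}$. The matrix $\Lambda_{h,t}$ depends only on the set of unused labels and their features, so it is $\mathcal F_{t-1}$-measurable.

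\begin{lemma}[Regression with predictable targets]\label{lem:online}
Suppose that each function $f_t$ is $\mathcal F_{t-1}$-measurable and that $|f_t|\le b$ for a constant $b$. For $\delta\in(0,1)$,
\[
\P\Big(\mathcal E_1\cap\Big\{\|\widehat\mu_h[f]-\mu_h[f]\|_{\Lambda_h}>Cb\sqrt{\rho\,\big(d_1+\log(1/\delta)\big)}\Big\}\Big)\le\delta.
\]
\end{lemma}

\begin{proof}
Fix an $\mathcal F_0$-measurable $y$ with $\|y\|_{\Lambda_h^{-1}}\le1$. Let $Y_t=\ip y{g_{h,t}}f_t(x_{h+1}^{\tau_t})$, and write $\E_t$ for expectation given $\mathcal F_{t-1}$. Averaging over $\tau_t$ and the next state gives
\[
\E_tY_t=\frac1T\,y^\top(I-\Lambda_{h,t}^{-1})\int f_t\,d\mu_h,\qquad \E_tY_t^2\le\frac{2b^2}{T}\|y\|_{\Lambda_{h,t}^{-1}}^2.
\]
On $\mathcal E_1$ we have $\|y\|_{\Lambda_{h,t}^{-1}}^2\le\rho$ for $t\le T$. Using $\|\int f_t\,d\mu_h\|\le b\sqrt{d_1}$ and \eqref{eq:weights}, we obtain on $\mathcal E_1$
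\[
\Big|\sum_t\E_tY_t-\ip y{\mu_h[f]}\Big|\le b\sqrt{\rho d_1},\qquad \sum_t(Y_t^2+\E_tY_t^2)\le6b^2\rho.
\]

We now use a self-normalized argument of the kind in \citet{bercu}. The inequality $e^{v-v^2/2}\le1+v+v^2/2$ holds for all real $v$. So for each fixed $\lambda>0$, the process
\[
\exp\Big\{\lambda\sum_{i\le t}(Y_i-\E_iY_i)-\frac{\lambda^2}2\sum_{i\le t}(Y_i^2+\E_iY_i^2)\Big\}
\]
is a supermartingale. Take $l=\log(5^{d_1}/\delta)$ and $\lambda=\sqrt{l/(3b^2\rho)}$. By Markov's inequality, the probability that $\mathcal E_1$ holds and $\sum_t(Y_t-\E_tY_t)>b\sqrt{12\rho l}$ is at most $e^{-l}$. A union bound over a $1/2$-net of vectors $y$ completes the proof.
\end{proof}

\begin{lemma}[Uniform accuracy over guesses]\label{lem:unif}
Let $\alpha=C_1\zeta H\sqrt{d_1}$, where $C_1$ is a large absolute constant. Let $\mathcal E_3$ be the event that $\|\widehat\mu_h[f]-\mu_h[f]\|_{\Lambda_h}\le\alpha$ for all $h<H$, all $u\in\mathcal U$, all grid points $z\in Z$, and each of the following sequences from Algorithm~\ref{alg:pass}:
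\begin{enumerate}
\item[(a)] $f_t=V_{h+1,t}$;
\item[(b)] $f_t(\cdot)=\ip{\phi_{h+1}^u(\cdot,a_{h+1,t}(\cdot))}{\vartheta_{h+1}^*}+\ip{\phi_1(\cdot,a_{h+1,t}(\cdot))}{w}$, for any $w\in W$.
\end{enumerate}
Then $\P(\mathcal E_1\setminus\mathcal E_3)\le\xi/4$.
\end{lemma}

\begin{proof}
Step $h+1$ of Algorithm~\ref{alg:pass} depends on its input only through $(u,z_h,z_{h+1})$. In particular, it does not depend on $x$ or on $C_0$. Fix such a triple. The objects $\Theta_{h+1}$, $\|\cdot\|_{h+1}$, $\phi_{h+1}^u$ and $s_{h+1}$ are $\mathcal F_0$-measurable. The $t$th iterate is computed from them and from $(g_{h,i},x_{h+1}^{\tau_i})_{i<t}$, so it is $\mathcal F_{t-1}$-measurable.

Lemma~\ref{lem:online} therefore applies to the sequence (a) with $b=2H$. It applies to the first summand of (b) with $b=1$, and to the second summand with $b=H$ for each fixed $w\in W$. The set $W$ is deterministic and is the unit ball of a norm. The estimation error for the second summand is linear in $w$, so a $1/2$-net of $W$ suffices.

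Each block of $z$ takes at most $(6\sqrt{n^3d_1})^{d_1}$ grid values. The total number of sequences is thus at most
\[
H\,|\mathcal U|\,(36n^3d_1)^{d_1}(5^{d_1}+2)\le e^{Cd_1\zeta}.
\]
Apply Lemma~\ref{lem:online} to each with $\delta=\xi e^{-Cd_1\zeta}/4$. The resulting error is $O(H\sqrt{\rho d_1\zeta})$, which is at most $\alpha$ for large $C_1$.
\end{proof}

\end{document}
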